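\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\fh}{\widehat{f}_{L}}

\begin{document}
\title{Proving Convergence of the Neural Net Estimator\\ Using Elementary Tools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence results of Wei and Jiang for their neural net estimator (NNE). The results say that a shallow net trained on simulated data learns the limited-information posterior mean, the posterior covariance, or the best parametric fit to the posterior, depending on the loss. We derive all three from one lemma with a one-page proof. Sieve theory is not needed, and the approximation property of neural nets is proved along the way. The outside inputs are the Stone--Weierstrass theorem and Hoeffding's inequality. The loss need only be continuous, and the permitted growth of the net is explicit.
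\end{abstract}

\section{Introduction}

Many structural models are easy to simulate and hard to estimate. One response is to simulate datasets at many parameter values and train a neural net to recover the parameter from the moments of each dataset. \citet{wei2025} develop this approach under the name neural net estimator (NNE). Its theoretical support is their Propositions 1--3, which identify the limit of the trained net as the number $L$ of simulated datasets grows.

Their proof works in a space of functions. It checks five conditions of a sieve consistency theorem. Two of these, approximation and uniform convergence, are obtained from the literature. Each proposition then needs its own argument that the population loss has a well-separated minimum in the function space.

This paper gives a shorter proof that also supplies the cited steps. It rests on three observations. First, one fixed net is uniformly close to the target, so the trained net fits the training set about as well as the target does. Second, rounding the weights leaves only $e^{o(L)}$ nets, too few for a bad one to fit well by luck. Third, one inequality on a compact subset of Euclidean space bounds the distance to the target by the excess loss. To apply the argument to a given loss, we only have to minimize a continuous function of finitely many variables. Table \ref{tab:compare} compares the two proofs.

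Section \ref{sec:main} states the results. They cover the original propositions in full, including the original class of nets, its suggested growth rates, and approximate minimization of the loss. Section \ref{sec:conclusion} concludes. Appendix \ref{app:proofs} contains the complete proof. Appendix \ref{app:sigmoid} is an optional extension to activation functions rougher than those the original proof handles.

\begin{table}[t]
\caption{Summary of the Two Proofs}\label{tab:compare}
\centering\small
\begin{tabular}{>{\raggedright}p{0.22\textwidth}>{\raggedright}p{0.38\textwidth}>{\raggedright\arraybackslash}p{0.30\textwidth}}
\toprule
Task & \citet{wei2025} & This paper\\
\midrule
Approximation & Cited from \citet{hornik1989} and \citet{white1990} & Proved, by a staircase of sigmoids\\\addlinespace
Sampling error & Cited, through Condition 3.5M of \citet{chen2007} & Proved, by rounding the weights\\\addlinespace
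Compactness of the class of nets & Arzel\`a--Ascoli theorem & Not needed\\\addlinespace
Separation of the minimum & Checked loss by loss; Propositions 2 and 3 use Berge's theorem and a bound on the measure of an exceptional set & One pointwise inequality for all losses\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Literature}

Consistency of shallow nets under squared loss goes back to \citet{white1989,white1990}. Later proofs include \citet{lugosi1995} and, for fixed designs, \citet{shen2023}. They use empirical process bounds together with a cited approximation theorem. \citet{chen2007} surveys the general sieve theory.

A newer literature studies nets trained on simulations. \citet{rodder2025} decompose and bound the risk of neural point estimators under quadratic loss. \citet{frazier2024} and \citet{li2026} study accuracy as the size of the observed dataset grows as well. \citet{zhu2026} give a brief argument for a neural posterior, but they fix a compact weight space and assume that the class approximates the posterior arbitrarily well. For Propositions \ref{prop:cov} and \ref{prop:general} below, where the net grows and the parametric family may be misspecified, the only earlier proof we know is that of \citet{wei2025}.

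The devices we use are classical, and our contribution is to show that they suffice. The union bound over a finite list is the ``Occam's razor'' argument of \citet{blumer1987}. Weights on a grid appear in \citet{barron1994}. Approximation by Stone--Weierstrass and staircases is the method of \citet{hornik1989}, with exponentials in place of their cosines; see also \citet{pinkus1999}. Passing from excess loss to distance is known as self-calibration (\citealt{steinwart2008}, Chapter 3; \citealt{kohler2024}). The form of our inequality, a small constant plus a large multiple of a nonnegative function, is borrowed from the usual proof of Korovkin's theorem.

\section{Learning the posterior from simulated data}\label{sec:main}

\subsection{Setup}\label{sec:setup}

Let $\theta\in\Theta\subset\R^{p}$ be the parameter and $m\in\R^{v}$ the vector of data moments. The prior and the econometric model determine a joint law $P$ of $(\theta,m)$. The observed covariates and the size of each dataset stay fixed. We write $\M$ for the support of $m$, and we fix a version $P(\cdot|m)$, $m\in\M$, of the conditional law of $\theta$. The training examples $(\theta^{(\ell)},m^{(\ell)})$, $\ell=1,\dots,L$, are independent draws from $P$. We use $|\cdot|$ for the Euclidean norm and set $\|f\|^{2}=\int|f(m)|^{2}\,dP$.

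A \emph{net} with $u$ hidden nodes is a function $f:\M\to\R^{d}$ with coordinates
\[
f_{k}(m)=w_{1k0}+\sum_{j=1}^{u}w_{1kj}\,\psi\Big(w_{0j0}+\sum_{i=1}^{v}w_{0ji}m_{i}\Big).
\]
The activation $\psi$ is a Lipschitz sigmoid, where \emph{sigmoid} means continuous and nondecreasing with limits $0$ and $1$.\footnote{The original proof also uses bounded derivatives, when it checks its condition 4. Appendix \ref{app:sigmoid} removes the Lipschitz requirement. Other limits, as for $\tanh$, only change constants.} Following \citet{wei2025}, we fix a compact output set $\Delta\subset\R^{d}$. The class $\F_{L}$ consists of the nets with $u=u_{L}$ hidden nodes that map $\M$ into $\Delta$ and satisfy, with $b=b_{L}$,
\[
\sum_{j=0}^{u}|w_{1kj}|\le b\quad\text{for every }k,\qquad\sum_{j=1}^{u}\sum_{i=0}^{v}|w_{0ji}|\le ub.
\]
They let $u_{L}$ and $b_{L}$ grow slowly enough, and give $u_{L}\propto\sqrt{L}$, $b_{L}\propto\log L$ as a permitted choice. We assume throughout the following condition, which includes that choice:
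\begin{equation}
u_{L}\to\infty,\qquad b_{L}\to\infty,\qquad u_{L}\log(u_{L}b_{L})=o(L).\label{eq:growth}
\end{equation}

Given a loss $h:\Theta\times\Delta\to\R$, the training loss is
\[
C(f)=L^{-1}\sum_{\ell=1}^{L}h\big(\theta^{(\ell)},f(m^{(\ell)})\big).
\]
The trained net is any $\fh\in\F_{L}$ such that $C(\fh)-\inf_{\F_{L}}C\to0$ in probability. Three losses are of interest:
\begin{align*}
h_{1}(\theta,\mu)&=|\theta-\mu|^{2},\\
h_{2}(\theta,(\mu,V))&=\log\det V+(\theta-\mu)'V^{-1}(\theta-\mu),\\
h_{3}(\theta,\gamma)&=-\log\phi(\theta;\gamma).
\end{align*}
In $h_{2}$, the matrix $V$ is positive definite and is identified with its free entries. In $h_{3}$, the functions $\phi(\cdot;\gamma)$, $\gamma\in\Gamma$, are positive densities.

For $h_{3}$ we take $\Delta=\Gamma$. For $h_{1}$ and $h_{2}$, the set $\Delta$ may be any compact set of such outputs whose interior contains all values of the target $f^{*}$ named below. The sets chosen by \citet{wei2025} have this property.

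\subsection{Convergence results}

The three statements below are Propositions 1--3 of \citet{wei2025}, in the same order. The first concerns the point estimate.

\begin{prop}\label{prop:mean}
Let $\Theta$ and $\M$ be compact, and let $f^{*}(m)=\E(\theta|m)$ be continuous. If the net is trained with $h_{1}$, then $\|\fh-f^{*}\|\to0$ in probability.
\end{prop}

Thus squared loss recovers the posterior mean given the moments. The Gaussian loss also recovers the posterior spread, whether or not the posterior is Gaussian.

\begin{prop}\label{prop:cov}
Keep the assumptions of Proposition \ref{prop:mean}, and train the net with $h_{2}$. Then $\|\fh-f^{*}\|\to0$ in probability in each of the following cases.
\begin{enumerate}
\item[(i)] $V$ is diagonal, $\Var(\theta|m)$ is continuous with entries bounded away from zero, and $f^{*}=[\E(\theta|m),\Var(\theta|m)]$.
\item[(ii)] $V$ is a full symmetric matrix, $\Cov(\theta|m)$ is continuous with eigenvalues bounded away from zero, and $f^{*}=[\E(\theta|m),\Cov(\theta|m)]$.
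\end{enumerate}
\end{prop}

The last result allows a general family of densities. We write $\KL$ for Kullback--Leibler divergence.

\begin{prop}\label{prop:general}
Let $\Theta$, $\M$ and $\Gamma$ be compact. Let $\phi$ be continuous on $\Theta\times\Gamma$, and let $\E[\log\phi(\theta;\gamma)|m]$ be continuous in $(\gamma,m)$. Suppose that, for every $m\in\M$, the divergence $\KL[P(\cdot|m)\,\|\,\phi(\cdot;\gamma)]$ has a unique minimizer $f^{*}(m)$ over $\Gamma$, and that this point is interior to $\Gamma$. If the net is trained with $h_{3}$, then $\|\fh-f^{*}\|\to0$ in probability.
\end{prop}

So the net learns the member of the family nearest to the posterior. The original statement asks for $\phi$ to be continuously differentiable, which we do not need.

The three results have a common reason. Suppose we observe $m$ and report the output $t$. Our expected loss is
\begin{equation}
r(t,m)=\int h(\theta,t)\,P(d\theta|m).\label{eq:r}
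\end{equation}
In each proposition, $f^{*}(m)$ is the unique best report. Lemma \ref{lem:main} in Appendix \ref{app:proofs} shows that this fact, with continuity and compactness, already forces the trained net to converge to $f^{*}$.

\section{Conclusion}\label{sec:conclusion}

The convergence of NNE follows from one good net, one finite list of nets, and one pointwise inequality. To use a new loss, a researcher need only check that it is continuous and that \eqref{eq:r} is continuous with a unique interior minimizer. Two limitations of the original results remain. The theory assumes that training nearly minimizes the loss, and it gives no rate of convergence.

\appendix

\section{Proofs}\label{app:proofs}

We use two standard facts.

\emph{Stone--Weierstrass theorem} (\citealt{rudin1976}, Theorem 7.32). An algebra of continuous real functions on a compact set that contains the constants and separates points is uniformly dense in the continuous functions.

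\emph{Hoeffding's inequality} (\citealt{hoeffding1963}, Theorem 2). An average of $L$ independent random variables with values in $[-B,B]$ falls below its mean by more than $\epsilon$ with probability at most $\exp(-L\epsilon^{2}/2B^{2})$.

\begin{lem}\label{lem:main}
Let $\Theta$, $\M$ and $\Delta$ be compact, and let $h$ and $r$ be continuous. Suppose that, for each $m\in\M$, the function $r(\cdot,m)$ has a unique minimizer $f^{*}(m)$ over $\Delta$, and that this point is interior to $\Delta$. Then $\|\fh-f^{*}\|\to0$ in probability.
\end{lem}

\begin{proof}
The graph of $f^{*}$ is the closed set $\{(m,t):r(t,m)\le r(s,m)\text{ for all }s\in\Delta\}$. Since $\Delta$ is compact, $f^{*}$ is continuous. For continuous $f:\M\to\Delta$, define the excess losses
\[
D(f)=C(f)-C(f^{*}),\qquad\bar{D}(f)=\int\big[r(f(m),m)-r(f^{*}(m),m)\big]\,dP\ \ge0.
\]
For fixed $f$, $D(f)$ is an average of $L$ independent terms with mean $\bar{D}(f)$, each at most $B=1+2\max|h|$ in absolute value.

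Fix $\epsilon>0$. Choose $\eta>0$ so that $|h(\theta,t)-h(\theta,s)|\le\epsilon$ whenever $|t-s|\le\eta$, and so that $\Delta$ contains every point within $\eta$ of the compact set $f^{*}(\M)$. Call two functions \emph{close} if they are within $\eta$ of each other at every $m\in\M$. Replacing $f$ by a close function into $\Delta$ changes each of $D(f)$ and $\bar{D}(f)$ by at most $\epsilon$.

\medskip
\emph{Step 1: one net is close to $f^{*}$.} The functions $e^{a'm}$, $a\in\R^{v}$, span an algebra that is dense by Stone--Weierstrass. Linear combinations of nets are nets, so it suffices to approximate $e^{a'm}$. Take an integer $A\ge\max_{\M}e^{a'm}$ and consider the net
\[
\frac{1}{n}\sum_{j=1}^{nA}\psi\big(s\,[a'm-\log(j/n)]\big).
\]
The thresholds $\log(j/n)$ are distinct. So, for $s$ large and every $m$, all terms but at most one are within $1/(nA)$ of the indicator of $j\le ne^{a'm}$. These indicators sum to $\lfloor ne^{a'm}\rfloor$. The net is therefore within $3/n$ of $e^{a'm}$ on $\M$, and $n$ is arbitrary.

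Approximating each coordinate of $f^{*}$ gives a net $g$ close to $f^{*}$. It maps into $\Delta$ by the choice of $\eta$. After padding with zero weights, it lies in $\F_{L}$ for all large $L$. Since $D(g)\le\epsilon$ for every training set,
\begin{equation}
D(\fh)\le2\epsilon\quad\text{with probability tending to one.}\label{eq:fit}
\end{equation}

\emph{Step 2: rounding leaves few nets.} A net in $\F_{L}$ has $W=u(v+1)+d(u+1)$ weights, all in $[-ub,ub]$. Let $\kappa$ be the Lipschitz constant of $\psi$ times $\max_{\M}(1+\sum_{i}|m_{i}|)$. If corresponding weights of two such nets differ by at most $\rho$, their hidden nodes differ by at most $\kappa\rho$, and each of their outputs by at most $(u+1+\kappa b)\rho$. The nets are therefore close if $\rho=\eta/[d(u+1+\kappa b)]$.

Cover $[-ub,ub]^{W}$ by cubes of side $\rho$. By \eqref{eq:growth}, the number of cubes needed is at most
\[
(1+2ub/\rho)^{W}=e^{O(u\log(ub))}=e^{o(L)}.
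\]
From each cube that contains the weights of a member of $\F_{L}$, keep one such member. This list does not depend on the training set. By Hoeffding's inequality, with probability at least $1-\exp(o(L)-L\epsilon^{2}/2B^{2})$, every listed net satisfies $\bar{D}\le D+\epsilon$. As $\fh$ is close to a listed net, \eqref{eq:fit} gives
\[
\bar{D}(\fh)\le D(\fh)+3\epsilon\le5\epsilon\quad\text{with probability tending to one.}
\]
Since $\epsilon$ was arbitrary, $\bar{D}(\fh)\to0$ in probability.

\medskip
\emph{Step 3: excess loss bounds distance.} Fix $\delta>0$. On the compact set of pairs $(t,m)$ with $|t-f^{*}(m)|^{2}\ge\delta$, the gap $r(t,m)-r(f^{*}(m),m)$ is continuous and positive, hence bounded away from zero. Elsewhere it is nonnegative. As $\Delta$ is bounded, there is a constant $K$ with
\[
|t-f^{*}(m)|^{2}\le\delta+K\big[r(t,m)-r(f^{*}(m),m)\big]\quad\text{on all of }\Delta\times\M.
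\]
Putting $t=\fh(m)$ and integrating gives $\|\fh-f^{*}\|^{2}\le\delta+K\bar{D}(\fh)$. The last term tends to zero in probability, and $\delta$ is arbitrary.
\end{proof}

Lemma 1 of \citet{wei2025} follows as well. It assumes that $f^{*}$ is continuous with interior values, and that $\bar{D}(f)$ is bounded away from zero whenever $\|f-f^{*}\|$ is. Under these assumptions Steps 1 and 2 apply unchanged, and Step 3 is unnecessary.

\begin{proof}[Proof of Proposition \ref{prop:mean}]
Subtracting $|\theta|^{2}$ from $h_{1}$ does not affect training. After this change,
\[
r(\mu,m)=|\mu-f^{*}(m)|^{2}-|f^{*}(m)|^{2}.
\]
This is continuous and is minimized only at $\mu=f^{*}(m)$. Lemma \ref{lem:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cov}]
Write $f^{*}(m)=(\mu^{*},V^{*})$, where in case (i) $V^{*}$ is the diagonal matrix of conditional variances. In both cases, expanding the quadratic form gives
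\[
r((\mu,V),m)=\log\det V+\operatorname{tr}(V^{-1}V^{*})+(\mu-\mu^{*})'V^{-1}(\mu-\mu^{*}),
\]
which is continuous. Let $\lambda_{1},\dots,\lambda_{p}>0$ be the eigenvalues of $V^{-1/2}V^{*}V^{-1/2}$. Then
\[
r((\mu,V),m)-r(f^{*}(m),m)=\sum_{k=1}^{p}(\lambda_{k}-1-\log\lambda_{k})+(\mu-\mu^{*})'V^{-1}(\mu-\mu^{*}).
\]
Every term is nonnegative. All vanish only if $\mu=\mu^{*}$ and every $\lambda_{k}=1$, that is, $V=V^{*}$. Lemma \ref{lem:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
The loss $h_{3}$ is continuous, hence bounded, because $\phi$ is positive and continuous. The function $r$ is continuous by assumption. For each $m$, the divergence equals $r(\gamma,m)$ plus a term free of $\gamma$. That term is finite, since otherwise every $\gamma\in\Gamma$ would minimize the divergence. So $f^{*}(m)$ is the unique minimizer of $r(\cdot,m)$, and Lemma \ref{lem:main} applies.
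\end{proof}

\section{Sigmoids without a Lipschitz bound}\label{app:sigmoid}

Nothing above depends on this appendix. We show that Lemma \ref{lem:main}, and with it the three propositions, holds under \eqref{eq:growth} for every sigmoid. The method is that of \citet{vapnik1971}. Only Step 2 used the Lipschitz bound, so it suffices to show that $\E\sup_{\F_{L}}|D-\bar{D}|\to0$.

Let $Z_{\ell}(f)$ be the $\ell$th term of the average $D(f)$, and let $\sigma_{\ell}$ be independent fair signs. Write $\bar{D}$ as the expectation of $D$ over an independent copy of the training set, and swap the $\ell$th example with its copy when $\sigma_{\ell}=-1$. Jensen's inequality and the triangle inequality give
\begin{equation}
\E\sup_{\F_{L}}|D-\bar{D}|\le2\,\E\sup_{f\in\F_{L}}\Big|L^{-1}\sum_{\ell}\sigma_{\ell}Z_{\ell}(f)\Big|.\label{eq:sym}
\end{equation}

Condition on the training set, and take $\epsilon$ and $\eta$ as before. Put $N=\lceil2db/\eta\rceil$ and choose $\tau_{k}$ with $\psi(\tau_{k})=k/N$ for $0<k<N$. Classify a hidden node by which of the inequalities $w_{0j0}+\sum_{i}w_{0ji}m_{i}^{(\ell)}>\tau_{k}$ it satisfies. A set of $n$ hyperplanes cuts $\R^{q}$ into at most $(n+1)^{q}$ open cells (\citealt{matousek2002}, Section 6.1). Ties are removed by raising the thresholds slightly, so there are at most $(LN)^{v+1}$ classes. Two nodes in one class differ by at most $1/N$ at every $m^{(\ell)}$.

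Now classify a net by the classes of its hidden nodes and by its output weights, rounded to intervals of length $\eta/[2d(u+1)]$. Two nets in one class are within $\eta$ of each other at every $m^{(\ell)}$. The number of classes is $e^{O(u\log(Lub))}$. This is $e^{o(L)}$ by \eqref{eq:growth}, since $u\log L=u\log u+u\log(L/u)$ and $u/L\to0$.

Keep one member of $\F_{L}$ from each class, and apply Hoeffding's inequality to the signs, in both directions. The right side of \eqref{eq:sym} is then at most $4\epsilon+4B\exp(o(L)-L\epsilon^{2}/2B^{2})$. Since $\epsilon$ is arbitrary, it tends to zero. \qed

\end{document}
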